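# Federated PCA with Client Sampling: An $N^{3/4}$ Law for Communication Rounds in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated principal component analysis (PCA) lets networked devices learn a common subspace of normal traffic while only some of them take part in each round. We determine how many rounds this requires. Suppose that $N$ clients hold $d\times d$ covariance matrices within distance $\delta$ of their mean, that the mean has eigengap $\gamma$ at rank $k$, and that $S$ clients are contacted per round. Assume that $\kappa=\delta/\gamma$ exceeds a constant, that $d$ exceeds a fixed power of $Nk/\gamma$, and that each client uploads at most $d^{2-\theta}$ bits in total, for a fixed $\theta\in(0,1)$. We prove that every protocol needs
$$\Omega\Big(\Big(\sqrt\kappa+\frac{\min\{\kappa^2,\;N^{3/4}\sqrt\kappa\}}{S}\Big)\log d\Big)$$
rounds in the worst case. The bound allows unlimited local computation, arbitrary messages and adaptive client selection. A new protocol matches it up to logarithmic factors, and up to a constant when $\kappa\ge\sqrt N\log^2N$. In that range, about $N^{3/4}$ clients per round are necessary and sufficient to reach the speed of full participation.

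## I. Introduction

Devices in an Internet of Things (IoT) network can detect intrusions by measuring the distance from a traffic record to a low-dimensional subspace of normal behavior. Each device sees only part of that behavior, so the subspace has to be learned jointly. Bandwidth is scarce, and only a fraction of the devices can be reached at once.

Nguyen et al. [1] address this task with FedPE and FedPG, two consensus ADMM methods that combine client sampling with repeated local updates. Their analysis concerns convergence to a stationary point. It leaves a design question open: *how many rounds does it take to find the principal subspace, and how much can more participants or more local work reduce that number?*

Oracle lower bounds do not settle this question. A client knows its whole matrix. It can diagonalize it, solve any local subproblem, and encode the answer in any way. The coordinator can also use earlier replies to choose whom to contact. A lower bound has to cover all of these options.

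We work with covariance matrices of norm at most one, a ratio $\kappa=\delta/\gamma$ above a constant, dimension at least a fixed power of $Nk/\gamma$, and an upload budget of $d^{2-\theta}$ bits per client. Some budget is needed, since otherwise the clients could send their matrices. Under these assumptions the answer is governed by
$$\rho=\sqrt\kappa+\frac{\min\{\kappa^2,\;N^{3/4}\sqrt\kappa\}}{S}.\tag{1}$$
Our contributions are the following.

- We prove that every protocol needs $\Omega(\rho\log d)$ rounds in the worst case, even for constant accuracy.
- We introduce a cavity inequality, which bounds the information supplied by one client in terms of the information supplied by all clients. It holds along individual executions with high probability, so it covers adaptive client selection.
- We give a protocol, FedPR, that uses $O(\rho\log d)$ rounds when $\kappa\ge\sqrt N\log^2N$. A variant uses $O(\rho\log^2d\,\log\kappa)$ rounds in general. Neither bound depends on $k$. The protocol chooses its participants and uploads $d\cdot\mathrm{poly}(Nk\log d/\gamma)$ bits per client.

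Section II reviews earlier work. Section III defines the model and the protocol. Section IV contains the proofs, ending with the main result, Theorem IV.8. Section V discusses consequences and limitations, and Section VI concludes.

## II. Related Works

### A. Federated Principal Component Analysis

Existing methods include streaming subspace merges [2], local power iterations with partial participation [3], quantized Riemannian descent [4], asynchronous aggregation on the Grassmannian [5] and accelerated noisy power iterations [6]. Sketching gives communication-optimal approximations with relative Frobenius error [7]. That criterion does not identify the principal subspace when the remaining eigenvalues have large total mass.

### B. Finite-Sum Optimization

The exponent $3/4$ appears in upper bounds for shift-and-invert methods [8], [9] and for sums of nonconvex functions [10]. Garber, Shamir and Srebro [11] precondition with one client's covariance. FedPR uses these ideas, together with rational Krylov spaces [12] and acceleration under multiplicative noise [13]. It adds the optimal dependence on $S$ and, for large $\kappa$, a single factor $\log d$ at every rank.

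The closest lower bounds with exponent $3/4$ are those of Zhou and Gu [14] and of Lin, Han, Ye and Zhang [15]. They concern convex objectives under averaged smoothness or similarity conditions. Like the full-participation bound of Arjevani and Shamir [16], they restrict iterates to spans generated by specified local operations. Our bound concerns PCA, bounds the heterogeneity of every client, and places no restriction on local operations.

### C. Lower Bounds for Eigenvectors and Distributed Estimation

Simchowitz, El Alaoui and Recht [17] used a spiked Wigner matrix to prove that a leading eigenvector requires $\Omega(\log d/\sqrt{\mathrm{gap}})$ matrix–vector products in high dimension. See [18] for recent work in that oracle model. We split their instance among the clients.

Fisher information is an established tool for communication constraints [19], and such constraints have been studied for tensor PCA [20]. Our proof also borrows random pinning [21] and the cavity idea of isolating a few rows [22].

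## III. Problem Formulation

### A. Federated PCA with Client Sampling

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Client $i\in\{1,\dots,N\}$ holds a covariance matrix $0\preceq A_i\preceq I_d$. Let $A=\frac1N\sum_iA_i$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and let $P$ project onto its top $k$ eigenvectors.

The anomaly score of a record $x$ is $|(I-P)x|^2$. For another projector $\widehat P$, the largest score error over unit records is exactly $\|\widehat P-P\|$.

**Protocols.** In each round the coordinator selects at most $S$ clients, possibly using all earlier replies, and sends them arbitrary messages. Each selected client returns a self-delimiting bit string. This string may be any measurable function of the client's matrix, everything it has received, and private or shared randomness. The protocol has *budget* $B$ if no client ever sends more than $B$ bits in total.

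After $R$ rounds the coordinator outputs a rank-$k$ orthogonal projector $\widehat P$. The protocol *solves* a class of inputs if, on each of them, $\|\widehat P-P\|\le1/2$ with probability at least $2/3$.

### B. Federated PCA by Parallel Resolvents

FedPR reduces PCA to batches of positive definite linear systems. It is given a heterogeneity bound $\delta\ge\max_i\|A_i-A\|$ and a gap bound $\gamma\le\lambda_k-\lambda_{k+1}$.

**Solving one system.** Algorithm 1 alternates a full pass over the clients with a short sampled recursion. The absolute constants $c_0\le 1\le L$ are fixed in Lemma IV.6.

> **Algorithm 1: Sampled solver for $Hx=b$**
>
> *Input:* $H=\frac1N\sum_iH_i$, with $I/K\preceq H\preceq I$ and $\|H_i-H\|\le1$.
>
> Set $m=\lceil N/S+\min\{\sqrt K,N^{1/4}\}\rceil$, $\eta=\min\{1,\sqrt{S/(2m^3)}\}$, $\alpha=c_0\min\{1,\sqrt N/K\}$ and $a=\sqrt{\alpha/2}/L$. Start from $x=z=0$ and repeat:
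>
> 1. Set $y=(x+az)/(1+a)$. Compute $e=Hy-b$ by one pass over all clients.
> 2. Set $p_0=0$ and $p_1=\eta e/2$. For $1\le t<m$, let $\widehat H_t$ average $H_i$ over $S$ independent uniform clients, and set $p_{t+1}=2p_t-p_{t-1}+\eta(e-\widehat H_tp_t)$.
> 3. With $p=\frac1m\sum_{t=1}^mp_t$, update $x\leftarrow y-p/(2L)$ and $z\leftarrow(1-a)z+ay-(a/\alpha)p$.
>
> *Output:* $z$.

**Using local computation.** For a subspace $V$, let $A_V$ and $A_{i,V}$ be the compressions of $A$ and $A_i$ to $V^\perp$. Suppose $\sigma I-A_V\succeq rI$. To solve $(\sigma I-A_V)x=b$ *at margin $r$*, put
$$Q=(\sigma+2\delta)I-A_{1,V},\qquad H_i=Q^{-1/2}(\sigma I-A_{i,V})Q^{-1/2}.\tag{2}$$
Run Algorithm 1 with $K=1+3\delta/r$ and right-hand side $Q^{-1/2}b$, and multiply the output by $Q^{-1/2}$. Client 1 applies $Q^{-1/2}$ on request, so each product costs two extra rounds.

**Finding the subspace.** Algorithm 2 enlarges $V$ until $A_V$ has no large eigenvalue, and then recovers the leading eigenvectors. Parallel solves use the same participants. A solve is abandoned if $Q$ is not positive definite or its numbers overflow.

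> **Algorithm 2: FedPR**
>
> Set $q=\Theta(\log d)$ and $\nu=\gamma^3/(12k^{3/2})$.
>
> 1. Client 1 sends its top $k$-dimensional eigenspace $V_0$.
> 2. In parallel for every multiple $\tau$ of $\gamma/4$ in $[0,2]$, start with $V=V_0$ and $r=3\delta$.
>    - (a) While $r>\gamma/4$: draw a matrix $\Omega$ of $k$ standard Gaussian columns in $V^\perp$. For $\sigma_j=\tau+2r+jr/q$, $1\le j\le q$, compute $(\sigma_jI-A_V)^{-1}\Omega$ in parallel at margin $r$. Add the resulting columns to $V$ and halve $r$.
>    - (b) For every multiple $\sigma$ of $\nu\gamma$ in $[0,2]$ and every $b$ in an orthonormal basis of $V$, compute $(\sigma I-A_V)^{-1}P_{V^\perp}Ab$ in parallel at margin $\gamma/2$. Add the results to $V$.
> 3. By one more pass, compute the compression of $A$ to the sum of all the spaces $V$. Output the projector onto its top $k$ eigenvectors.

## IV. Federated PCA: Round Complexity Analysis

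Fix $\theta\in(0,1)$. The letters $c,C$ denote positive constants that depend only on $\theta$ and may change from line to line.

**Assumptions.** Let $N\ge2$ and $1\le S\le N$, and let $C_0=C_0(\theta)$ be sufficiently large.

- **A1:** The inputs satisfy $0\preceq A_i\preceq I$, $\|A_i-A\|\le\delta\le1$ and $\lambda_k-\lambda_{k+1}\ge\gamma$, where $\kappa=\delta/\gamma\ge C_0$.
- **A2:** The budget is $d^{2-\theta}$ bits per client.
- **A3:** The dimension satisfies $d\ge(Nk/\gamma)^{C_0}$.

Subsections A–C study the following distribution. Let $v\sim\mathcal N(0,I_d)$. Let $G_1,\dots,G_N$ be independent symmetric Gaussian matrices, with variance $1$ off the diagonal and $2$ on it. For $0<s\le1$, client $i$ receives
$$Y_i=\frac{s}{\sqrt d}\,vv^\top+G_i.\tag{3}$$

On a fixed distribution we may fix the protocol's randomness. We also serialize each round into individual *contacts* and make all replies public.

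For each value of the transcript $\Pi$, the inputs producing it form a product set $\mathcal A_1\times\dots\times\mathcal A_N$. The factor $\mathcal A_i$ changes only when client $i$ is contacted. In particular, the $G_i$ are independent given $(\Pi,v)$. Define
$$\psi_i=\frac s{\sqrt d}\,\mathbb E[G_iv\mid\Pi,v],\qquad f_i=\frac{|\psi_i|^2}{d},\qquad f=\sum_if_i.\tag{4}$$
The vector $\psi_i$ is client $i$'s contribution to the gradient in $v$ of the transcript's log-likelihood. It starts at zero and changes only when client $i$ is contacted.

### A. Bound on the Correlation with the Hidden Direction

**Lemma IV.1.** *Fix $U\subset\{1,\dots,d\}$. Let $x$ be a unit vector that vanishes on $U$ and is a function of $(Y_1,\dots,Y_N,v_U)$. Then*
$$\mathbb E\Big\langle x,\;v-\frac s{\sqrt d}\sum_jG_jv\Big\rangle^2\le CN.$$

*Proof.* The joint density is proportional to $e^{-\Phi}$, where
$$\Phi=\tfrac12|v|^2+\tfrac14\sum_j\big\|Y_j-\tfrac s{\sqrt d}vv^\top\big\|_F^2.\tag{5}$$
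Differentiating in $v$ with the $Y_j$ fixed gives
$$\nabla\Phi=v-\tfrac s{\sqrt d}\sum_jG_jv,\qquad\nabla^2\Phi=I-\tfrac s{\sqrt d}\sum_jG_j+\tfrac{Ns^2}d\big(|v|^2I+vv^\top\big).$$
Given the $Y_j$ and $v_U$, the direction $x$ is fixed. Integration by parts along it yields $\mathbb E(\partial_x\Phi)^2=\mathbb E\,\partial_x^2\Phi\le\mathbb E\|\nabla^2\Phi\|\le CN$. ∎

### B. Bound on the Contribution of One Client

**Lemma IV.2 (Cavity inequality).** *If the budget is $d^{2-\theta}$ with $\theta\le1/2$, then for every client $i$,*
$$\mathbb E\,(f_i-s^2f)_+\le\Delta:=CNd^{-\theta/11}.$$

*Proof.* We may assume that $d$ is large. Put $\varepsilon=d^{-\theta/5}$, $\ell=\lceil\varepsilon d\rceil$ and $n=\lceil\varepsilon^2d\rceil$. The symbol $\mathfrak e$ denotes a nonnegative random variable of $L^2$ norm at most $CNd^{-\theta/11}$, possibly different at each use.

**Step 1: Pinning coordinates.** Independently of everything else, draw a uniform ordering of the coordinates and a uniform $t\in\{0,\dots,\ell-1\}$. Let $U$ be the first $t$ coordinates and $D$ the next $n$. Let $m_a$ and $\Sigma_a$ be the conditional mean and covariance of $v$ given $Y_i$, $\Pi$, and the indices and values of its first $a$ coordinates. We claim that
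$$\mathbb E|m_{t+n}-m_t|^2\le\frac{nd}\ell,\qquad\mathbb E\|\Sigma_t\|_F^2+\mathbb E\|\Sigma_{t+n}\|_F^2\le\frac{Cd^2\log d}\ell.\tag{6}$$

The martingale $(m_a)$ satisfies $\sum_a\mathbb E|m_{a+1}-m_a|^2\le d$. Averaging over $t$ gives the first bound.

By Cauchy–Schwarz, revealing coordinate $j$ next moves the mean by at least $|\Sigma_ae_j|^2/(\Sigma_a)_{jj}$ in conditional mean square. Let $\mathcal B$ be the event that some $(\Sigma_a)_{jj}$ exceeds $40\log d$. Averaging over $j$ gives
$$\mathbb E\|\Sigma_a\|_F^2\le40\,d\log d\;\mathbb E|m_{a+1}-m_a|^2+\mathbb E[(\operatorname{tr}\Sigma_a)^2\mathbf 1_{\mathcal B}].$$
Jensen's inequality gives $\mathbb Ee^{(\Sigma_a)_{jj}/4}\le\sqrt2$ and $\mathbb E(\operatorname{tr}\Sigma_a)^4\le Cd^4$. Thus $\Pr(\mathcal B)\le\sqrt2\,d^{-9}$ and the last term is $O(1)$. Averaging over $t$ proves (6).

**Step 2: One extra message.** Let $\hat m$ be $m_t$ with its entries clipped to $[-d,d]$ and rounded to multiples of $1/d$. Then $\mathbb E|\hat m-m_t|^2\le C$. Imagine that client $i$ learns $v_U$ and announces $\hat m$. It has now sent at most $B'=Cd^{2-\theta}$ bits.

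Put $\mathcal H=\sigma(\Pi,\hat m,v,U)$ and $\psi_j'=\frac s{\sqrt d}\mathbb E[G_jv\mid\mathcal H]$. Given $v$ and $U$, the announcement only shrinks $\mathcal A_i$. Hence the $G_j$ remain independent given $\mathcal H$, and
$$\psi_j'=\psi_j\quad(j\ne i),\qquad\mathbb E[\psi_i'\mid\Pi,v]=\psi_i.\tag{7}$$

**Step 3: A block without signal.** Write $u=v_D$ and $w=v_{D^c}$. Let $O=O(u)$ be an $(n-1)\times n$ matrix whose rows are orthonormal and orthogonal to $u$. Set
$$\Gamma=O\,(Y_i)_{D,D^c}=O\,(G_i)_{D,D^c}.$$
Let $Y^\circ$ consist of $(Y_i)_{D,D}$, $(Y_i)_{D^c,D^c}$ and $u^\top(Y_i)_{D,D^c}$. Given $u$, the pair $(\Gamma,Y^\circ)$ is equivalent to $Y_i$. The matrix $\Gamma$ is standard Gaussian. It is independent of the collection consisting of $v$, $Y^\circ$, the other clients' inputs, the ordering and $t$.

Let $\mathcal F$ be generated by the ordering, $t$, $v_{U\cup D}$, $Y^\circ$, $\Pi$ and $\hat m$. Once the first four are fixed, the probability of a value of $(\Pi,\hat m)$ given $(\Gamma,w)$ factors. Client $i$ contributes a function of $\Gamma$, and the other clients contribute a function of $w$. Therefore **$\Gamma$ and $w$ are independent given $\mathcal F$**. In particular, conditioning on $\Gamma$ as well does not change the law of $v$, so $v$ has mean $m_{t+n}$ and covariance $\Sigma_{t+n}$ given $\mathcal F$.

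Let $K_r$ be the covariance of row $r$ of $\Gamma$ given $\mathcal F$, and put $\Lambda=\sum_r(I-K_r)_+$. Then $0\preceq\Lambda\preceq nI$.

Given the collection above, $(\Pi,\hat m)$ takes at most $2^{B'}$ values, so the mutual information $I(\Gamma;\mathcal F)$ is at most $B'$. Relative entropy with respect to a product measure is superadditive over rows. A law with covariance $K_r$ has relative entropy at least
$$\tfrac12\operatorname{tr}(K_r-I-\log K_r)\ge\tfrac14\|(I-K_r)_+\|_F^2$$
with respect to the standard Gaussian. By Cauchy–Schwarz over the rows,
$$\mathbb E\|\Lambda\|_F^2\le4nB'.\tag{8}$$

**Step 4: Bounding $\psi_i'$ by $\hat m$.** Conditional independence and the variance decomposition give
$$\big|\mathbb E[\Gamma w\mid\mathcal F,w]\big|^2=\sum_rw^\top(I-K_r)w+\mathbb E\big[\,|\Gamma w|^2-(n-1)|w|^2\;\big|\;\mathcal F,w\big].$$
The sum is at most $w^\top\Lambda w$. Unconditionally, $|\Gamma w|^2/|w|^2$ is $\chi^2_{n-1}$ and independent of $w$. Hence the last term has $L^1$ norm at most $\sqrt{2n}\,d$.

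Write $\bar w=w-\hat m_{D^c}$. Then $\sqrt{w^\top\Lambda w}\le\sqrt n\,|\hat m|+\sqrt{\bar w^\top\Lambda\bar w}$. By (6) and (8),
$$\mathbb E\,\bar w^\top\Lambda\bar w\le n\,\mathbb E|m_{t+n}-\hat m|^2+\mathbb E\big[\|\Lambda\|_F\|\Sigma_{t+n}\|_F\big]\le Cnd\,\varepsilon\sqrt{\log d}.$$
Also,
$$(G_iv)_D-O^\top\Gamma w=(G_i)_{D,D}\,u+\frac{uu^\top}{|u|^2}(G_i)_{D,D^c}\,w$$
has second moment at most $n(n+1)+d$. Together these estimates give
$$\frac{\big|\mathbb E[(G_iv)_D\mid\mathcal F,w]\big|}{\sqrt{nd}}\le\frac{|\hat m|}{\sqrt d}+\mathfrak e.\tag{9}$$

Let $Z=\mathbb E[G_iv\mid\mathcal H]$. Given $\mathcal H$, the set $D$ is a uniform $n$-subset of $U^c$, independent of $G_i$. Thus $|Z_{U^c}|^2\le\frac dn\mathbb E[|Z_D|^2\mid\mathcal H]$ and $Z_D=\mathbb E[(G_iv)_D\mid\mathcal H,D]$. Since $\sigma(\mathcal H,D)\subset\sigma(\mathcal F,w)$, the conditional Jensen and Minkowski inequalities turn (9) into $|Z_{U^c}|/d\le|\hat m|/\sqrt d+\mathfrak e$. Finally, $\mathbb E|Z_U|^2\le\ell(d+1)$. Therefore
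$$|\psi_i'|\le s|\hat m|+\sqrt d\,\mathfrak e.\tag{10}$$

**Step 5: Bounding $\hat m$ by all the $\psi_j'$.** Let $x$ be the unit vector along $\hat m_{U^c}$, or a coordinate vector in $U^c$ if $\hat m_{U^c}=0$. Then
$$|\hat m|\le\langle x,v\rangle+|\langle x,v-m_t\rangle|+|v_U|+2|\hat m-m_t|.$$
We have $\mathbb E\langle x,v-m_t\rangle^2\le\mathbb E\|\Sigma_t\|_F$ and $\mathbb E|v_U|^2\le\ell$. By (6), the last three terms are of the form $\sqrt d\,\mathfrak e$.

The vector $x$ is $\mathcal H$-measurable. Lemma IV.1 and Jensen's inequality therefore give $\mathbb E\langle x,v-\sum_j\psi_j'\rangle^2\le CN$.

For $j\ne l$, conditional independence gives $\langle\psi_j',\psi_l'\rangle=\frac{s^2}d\mathbb E[\langle G_jv,G_lv\rangle\mid\mathcal H]$. This has $L^1$ norm at most $C\sqrt d$, because $\mathbb E[\langle G_jv,G_lv\rangle^2\mid v]=(d+3)|v|^4$. Consequently,
$$|\hat m|\le\Big(\sum_j|\psi_j'|^2\Big)^{1/2}+\sqrt d\,\mathfrak e.\tag{11}$$

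**Step 6: Removing the extra message.** For $X,Y\ge0$ we have $(X^2-Y^2)_+\le2X(X-Y)_+$. Since $\mathbb E|\psi_i'|^2\le d+1$, inequalities (10) and (11) imply
$$\mathbb E\Big((1-s^2)|\psi_i'|^2-s^2\sum_{j\ne i}|\psi_j'|^2\Big)_+\le d\,\Delta.$$
Condition on $(\Pi,v)$. By (7), Jensen's inequality and $s\le1$, the same bound holds without primes. ∎

*Remark.* The coefficient $s^2$ must be exact. The hardest inputs have $Ns^2$ barely above $1$, and the growth of $f$ will be proportional to $Ns^2-1$. Losing a constant factor in Lemma IV.2 would destroy this cancellation.

### C. Bound on the Number of Contacts

Put $\beta=s\sqrt N$ and suppose $\beta>1$. Define
$$M=\frac1{\sqrt{Nd}}\sum_iY_i=\frac\beta d\,vv^\top+W,\qquad g=\beta+\frac1\beta-2=\frac{(\beta-1)^2}\beta.$$
Here $\sqrt d\,W$ has the law of $G_1$. Let $\xi$ be a unit top eigenvector of $M$. The next lemma is a quantitative form of a known phase transition [23], [17].

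**Lemma IV.3.** *If $d$ is large and $N+1/g\le d^{1/10}$, then with probability at least $0.99$,*
$$\max_i\|Y_i\|\le5\sqrt d,\qquad\lambda_1(M)-\lambda_2(M)\ge g/2,\qquad\langle\xi,v\rangle^2\ge gd/(2\beta).$$

*Proof.* We use the Gaussian bound $\Pr(\|W\|>2+t)\le2e^{-dt^2/4}$ [24]. With probability tending to one, $\|W\|\le2+d^{-1/4}$, every $\|G_i\|\le3\sqrt d$, and $\big||v|^2/d-1\big|\le d^{-1/4}$. This gives the first claim.

In a suitable orthonormal basis starting with $v/|v|$, the matrix $\sqrt d\,W$ is tridiagonal. Its diagonal entries have law $\mathcal N(0,2)$, and its off-diagonal entries have laws $\chi_{d-1},\chi_{d-2},\dots$ [25]. In the first $p=\lceil d^{1/4}\rceil$ rows, the corresponding entries of $W$ are within $d^{-1/4}$ of $0$ and $1$, with probability tending to one.

The test vector $(1,\beta^{-1},\dots,\beta^{-(p-1)},0,\dots,0)$ now gives
$$\lambda_1(M)\ge\beta+1/\beta-\beta^{-p}-C\beta d^{-1/4}\ge\|W\|+g/2,$$
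where we used $\beta-1\ge\sqrt g$ and $\beta\le\sqrt N$. The remaining claims follow from $\lambda_2(M)\le\|W\|$ and $\lambda_1(M)\le\|W\|+\beta\langle\xi,v\rangle^2/d$. ∎

**Theorem IV.4.** *Let $\theta\le1/2$, $s\le4/5$, $\beta>1$ and $N+1/g\le d^{c}$, with $c$ sufficiently small. Suppose a protocol for (3) has budget $d^{2-\theta}$, makes $T$ adaptively chosen contacts, and outputs a unit vector $x$ with $|\langle x,\xi\rangle|\ge1/2$ with probability at least $0.6$. Then*
$$T\ge\frac{c_1N\log d}{\beta^2-1}$$
*for a constant $c_1=c_1(\theta)>0$.*

*Proof.* Suppose $T$ is smaller. Since $\beta^2-1\ge\sqrt g$, we have $T\le d^{2c}\log d$. Let $f_i(t)$ be the quantity (4) after $t$ contacts, and put $\Delta'=100NT\Delta$. By Lemma IV.2 and Markov's inequality, with probability at least $0.99$ all the slacks
$$D_i(t)=s^2f(t)+\Delta'-f_i(t)$$
are nonnegative. We work on this event.

**Growth within a window.** Put $h=\max\{1,\lfloor1/(2s^2)\rfloor\}$ and $b=\min\{\beta^2-1,1\}$. Then
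$$hs^2\le\frac23,\qquad\frac hb\ge\frac N{4\beta^2b}\ge\frac N{8(\beta^2-1)}.$$
Consider a window $(t,t']$ of at most $h$ contacts, and let $\mathcal C$ be the set of clients contacted in it. Only their $f_i$ change, so
$$f(t')-f(t)\le|\mathcal C|\,s^2\big(f(t')-f(t)\big)+\sum_{i\in\mathcal C}D_i(t).$$
The last sum is at most $\sum_{i=1}^ND_i(t)=(\beta^2-1)f(t)+N\Delta'$. It is also at most $hs^2f(t)+N\Delta'$. Hence
$$f(t')\le(1+3b)f(t)+3N\Delta'.$$

Iterating from $f(0)=0$ gives
$$f(T)\le3NT\Delta'e^{3+3bT/h}\le CN^3T^2d^{24c_1-\theta/11}\le d^{-\theta/20}/N,$$
provided $c$ and $c_1$ are small. Lemma IV.1 with $U=\emptyset$ gives $\mathbb E\langle x,v-\sum_j\psi_j\rangle^2\le CN$. Therefore, with probability at least $0.98$,
$$|\langle x,v\rangle|\le\sqrt{Nd\,f(T)}+C\sqrt N\le2d^{1/2-\theta/40}.\tag{12}$$

**Success forces correlation.** By Lemma IV.3, the event $|\langle x,\xi\rangle\langle\xi,v\rangle|\ge\sqrt{gd/(8\beta)}$ has probability at least $0.59$.

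Given all the $Y_i$, the density (5) depends on $v$ only through $|v|$ and $v^\top Mv$. It is therefore invariant under the reflection $v\mapsto v-2\langle\xi,v\rangle\xi$, which also preserves this event. For at least one point in each reflected pair, $|\langle x,v\rangle|\ge|\langle x,\xi\rangle\langle\xi,v\rangle|$.

Thus $|\langle x,v\rangle|\ge d^{1/2-c}/3$ with probability at least $1/4$. This contradicts (12) when $c$ is small. ∎

### D. Lower Bound on the Number of Rounds

**Theorem IV.5.** *Under A2 and A3, every protocol that solves the class A1 uses $R\ge c\rho\log d$ rounds.*

*Proof.* Draw (3) in dimension $d'=d-k+1$, and set
$$A_i=I_{k-1}\oplus\Big(\frac12I+\frac{\delta}{20\sqrt{d'}}\,Y_i\Big).\tag{13}$$
A client whose matrix violates $0\preceq A_i\preceq I$ uses $I/2$ instead. On the event of Lemma IV.3, every second block has spectrum in $[1/4,3/4]$. Moreover $\|A_i-A\|\le\delta$, $P=I_{k-1}\oplus\xi\xi^\top$, and the eigengap is at least $\delta g/(40\sqrt N)$.

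The range of $\widehat P$ contains a unit vector $x$ orthogonal to the first $k-1$ coordinates. If $\|\widehat P-P\|\le1/2$, then $\langle x,\xi\rangle^2\ge3/4$. By A3, $Nd^{2-\theta}\le(d')^{2-\theta/2}$. We can therefore apply Theorem IV.4 with exponent $\theta/2$, even after merging clients. We apply it twice.

**The sampling term.** Choose $\beta>1$ so that $g=40\sqrt N/\kappa$. The eigengap is then at least $\gamma$. From $(\beta-1)^2=g\beta$ we get $\beta-1\le\sqrt g+g$, and hence
$$s\le\frac1{\sqrt2}+\sqrt{\frac{40}\kappa}+\frac{40}\kappa\le\frac45,\qquad\beta^2-1\le C\max\{\sqrt g,\,g^2\}.$$
Assumption A3 supplies the dimension condition. Theorem IV.4 yields
$$RS\ge c\min\{N^{3/4}\sqrt\kappa,\;\kappa^2\}\log d.$$

**The full-participation term.** Use (3) with two matrices and $g=90/\kappa$. In (13), give $Y_1$ to $\lfloor N/2\rfloor$ clients, $Y_2$ to another $\lfloor N/2\rfloor$, and $Y=0$ to any remaining client. Since $\lfloor N/2\rfloor/N\ge1/3$, the eigengap is at least $\sqrt2\,\delta g/120\ge\gamma$.

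Two parties can simulate the protocol with $2R$ contacts. Here $s\le4/5$ and $\beta^2-1\le C/\sqrt\kappa$, so $R\ge c\sqrt\kappa\log d$. The larger of the two bounds is at least half their sum. ∎

### E. Convergence of the Sampled Solver

**Lemma IV.6.** *Assume A1 and A3. Suppose $\sigma\le11$ and $\sigma I-A_V\succeq rI$ with $r\ge\gamma/4$. Put $K=1+3\delta/r$, and let $\zeta$ be any fixed negative power of $d$. A solve at margin $r$ has relative error at most $\zeta$, with probability at least $1-\zeta$, after*
$$O\Big(\Big(\frac NS+\sqrt K+\frac{N^{3/4}\sqrt K}S\Big)\log d\Big)\text{ rounds.}$$

*Proof.* We have $(\sigma+\delta)I-A_V\preceq Q\preceq(\sigma+3\delta)I-A_V$. Thus the matrices (2) meet the input conditions of Algorithm 1, and $Q$ has condition number $O(1/\gamma)$. Let $x^*$ solve the transformed system.

**Mean of the inner recursion.** Condition on $y$. For an eigenvalue $\mu$ of $H$, define $\omega\in(0,\pi/3]$ by $2-2\cos\omega=\eta\mu$. On the corresponding eigenspace, $\mathbb Ep_t=(1-\cos t\omega)(y-x^*)$. Hence $\mathbb Ep=J(y-x^*)$, where $J$ has eigenvalue
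$$\varphi=\frac1m\sum_{t=1}^m(1-\cos t\omega).$$
If $m\omega\le\pi$, then $1-\cos t\omega\ge2t^2\omega^2/\pi^2$. Otherwise $\sum_{t=1}^m\cos t\omega\le1/(2\sin(\omega/2))\le m/2$. In both cases $\varphi\ge c\min\{1,m^2\omega^2\}$.

This has two consequences. First, $|\mathbb Ep_t|\le C|\mathbb Ep|$, because $1-\cos t\omega\le2\min\{1,m^2\omega^2\}$. Second, $\omega^2\ge\eta/K$ and $\eta m^2\ge\frac12\min\{K,\sqrt N\}$, so $\alpha I\preceq J\preceq2I$ when $c_0$ is small.

**Variance of the inner recursion.** Let $\mathsf U_j$ be the Chebyshev polynomial of the second kind. Solving the recursion gives
$$p_t-\mathbb Ep_t=-\eta\sum_{l=1}^{t-1}\mathsf U_{t-1-l}(I-\eta H/2)\,(\widehat H_l-H)p_l.$$
The summands are orthogonal in $L^2$, and $|\mathsf U_j|\le j+1$ on $[-1,1]$. Therefore
$$\mathbb E|p_t-\mathbb Ep_t|^2\le\frac{\eta^2m^3}S\max_l\mathbb E|p_l|^2\le\frac12\max_l\mathbb E|p_l|^2.$$
It follows that $\max_t\mathbb E|p_t|^2\le2\max_t|\mathbb Ep_t|^2$. Hence $\mathbb E|p|^2\le L|\mathbb Ep|^2$ for an absolute constant $L\ge1$.

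**The outer iteration.** Translate so that $x^*=0$, and put $F(x)=x^\top Jx/2$. The updated points $x^+,z^+$ satisfy
$$\mathbb EF(x^+)\le F(y)-\frac{|Jy|^2}{4L},$$
$$\frac\alpha2\mathbb E|z^+|^2\le\frac\alpha2\big((1-a)|z|^2+a|y|^2\big)-a\langle Jy,y\rangle+(1-a)\langle Jy,x-y\rangle+\frac{|Jy|^2}{4L}.$$
The second inequality uses $a(z-y)=y-x$. We also have $\langle Jy,y\rangle\ge F(y)+\alpha|y|^2/2$ and $\langle Jy,x-y\rangle\le F(x)-F(y)$. Adding the two inequalities shows that $F(x)+\alpha|z|^2/2$ contracts by $1-a$ in expectation.

By Markov's inequality, $O((1+\sqrt K/N^{1/4})\log d)$ outer iterations suffice. Each takes $O(m)$ rounds. Multiplying, separately for $K\le\sqrt N$ and $K>\sqrt N$, gives the claim. ∎

### F. Convergence Rate of FedPR

**Theorem IV.7.** *Under A1 and A3, FedPR obeys A2 and returns $\widehat P$ with $\|\widehat P-P\|\le\gamma$ with probability at least $0.9$. It uses*
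$$O\Big(\Big(\sqrt\kappa+\frac{N^{3/4}\sqrt\kappa}S+\frac{N\log\kappa}S\Big)\log d\Big)\text{ rounds.}$$

*Proof.* Follow a branch with $\lambda_{k+1}\le\tau\le\lambda_{k+1}+\gamma/4$. The other branches only enlarge the final search space. Take $\zeta=d^{-C}$, with $C$ large. By a union bound, we may assume that all the solves used below succeed.

**Halving the excess eigenvalue.** We show that step 2(a) maintains $A_V\preceq(\tau+r)I$. Initially, Weyl's inequality gives $A_{V_0}\preceq(\lambda_{k+1}+2\delta)I$.

Assume the invariant, and let the columns of $E$ be the top $k$ eigenvectors of $A_V$. By interlacing, its other eigenvalues are at most $\tau$. A standard Gaussian $k\times k$ matrix has least singular value below $t/\sqrt k$ with probability $O(t)$ [26]. Thus, except with probability $O(1/d)$, we have $\|(E^\top\Omega)^{-1}\|\le d^2$ and $\|\Omega\|_F\le d$.

Let $\phi(\lambda)=\prod_{j=1}^q(\sigma_j-\lambda)^{-1}$. This function is positive and increasing on $(-\infty,\tau+r]$, and
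$$\frac{\phi(\tau)}{\phi(\tau+r/4)}\le\Big(\frac{11}{12}\Big)^q,\qquad\phi(\tau+r/4)\ge(3r)^{-q}.$$
Let $\mathcal E$ be the span of the eigenvectors of $A_V$ with eigenvalue above $\tau+r/4$. For a unit $w\in\mathcal E$, put $z=(E^\top\Omega)^{-1}E^\top\phi(A_V)^{-1}w$. Then $\phi(A_V)\Omega z$ agrees with $w$ on the range of $E$, and
$$|\phi(A_V)\Omega z-w|\le d^3(11/12)^q\le1/4$$
for a suitable $q=\Theta(\log d)$.

The partial fraction expansion $\phi(\lambda)=\sum_ja_j/(\sigma_j-\lambda)$ satisfies
$$\sum_j|a_j|=\frac{(2q/r)^{q-1}}{(q-1)!}\le r\,(2e/r)^q.$$
Replacing the exact solutions by the computed ones therefore changes $\phi(A_V)\Omega z$ by at most $(6e)^qd^3\zeta\le1/4$. So every unit $w\in\mathcal E$ lies within $1/2$ of the enlarged space.

A unit vector $x$ orthogonal to the enlarged space consequently has $|P_{\mathcal E}x|\le1/2$. Hence $x^\top Ax\le\tau+r/4+(3r/4)/4<\tau+r/2$, which proves the invariant.

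**Recovering the eigenvectors.** After step 2(a), $A_V\preceq(\lambda_k-\gamma/2)I$. Let $u_1,\dots,u_k$ be orthonormal top eigenvectors of $A$. Write $u_j=b_j+w_j$ with $b_j\in V$ and $w_j\perp V$. The eigenvector equation gives $(\lambda_jI-A_V)w_j=P_{V^\perp}Ab_j$. For a grid point $\sigma\in[\lambda_j,\lambda_j+\nu\gamma]$,
$$\big|(\sigma I-A_V)^{-1}P_{V^\perp}Ab_j-w_j\big|=(\sigma-\lambda_j)\big|(\sigma I-A_V)^{-1}w_j\big|\le2\nu.$$
Including solver error, the final search space contains a vector within $3\nu$ of each $u_j$.

The projector $P'$ onto these $k$ vectors satisfies $\|P'-P\|\le3\nu\sqrt k$. Step 3 maximizes $\operatorname{tr}(A\widehat P)$ in the search space, so
$$\gamma\|\widehat P-P\|^2\le\operatorname{tr}\big(A(P-\widehat P)\big)\le\operatorname{tr}\big(A(P-P')\big)\le6k^{3/2}\nu=\gamma^3/2.$$

**Rounds and bits.** There are $O(\log\kappa)$ batches of solves, and their values of $K$ grow geometrically up to $O(\kappa)$. Summing Lemma IV.6 gives the round bound $R$.

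Each client sends $\mathrm{poly}(Nk\log d/\gamma)$ vectors. In every solve used above, a round applies an affine map of norm $d^{O(1)}$. Using $O(R\log d)$ bits per coordinate therefore prevents overflow and makes the rounding error smaller than any prescribed power of $1/d$. The slack in the initial invariant and in the last display absorbs rounding in steps 1 and 3. The total is $d\cdot\mathrm{poly}(Nk\log d/\gamma)$ bits, which is at most $d^{2-\theta}$ by A3. ∎

### G. The Round Complexity

**Theorem IV.8.** *Assume A3. Let $R^*$ be the least number of rounds of a protocol that solves the class A1 within the budget A2. With $\rho$ as in (1),*
$$c\,\rho\log d\le R^*\le C\rho\log^2d\,\log\kappa.$$
*If moreover $\kappa\ge\sqrt N\log^2N$, then*
$$R^*=\Theta\Big(\Big(1+\frac{N^{3/4}}S\Big)\sqrt\kappa\,\log d\Big),$$
*with constants depending only on $\theta$.*

*Proof.* Theorem IV.5 gives the lower bounds. If $\kappa\ge\sqrt N\log^2N$, then $N\log\kappa=O(N^{3/4}\sqrt\kappa)$, and Theorem IV.7 matches the lower bound. If only $\kappa\ge\sqrt N$, the same theorem gives $O(\rho\log d\,\log\kappa)$ rounds.

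Suppose $\kappa<\sqrt N$. Sample $N'=\lceil C\kappa^2\log d\rceil$ clients with replacement, and let $A'$ be their mean. The matrix Hoeffding inequality [27] gives
$$\Pr(\|A'-A\|>t)\le2d\,e^{-N't^2/(8\delta^2)}.$$
So $\|A'-A\|\le\gamma/8$ with probability at least $0.99$. The sample then has heterogeneity at most $\min\{2\delta,1\}$ and eigengap at least $\gamma/2$. By the Davis–Kahan theorem, its principal projector is within $(\gamma/8)/(7\gamma/8)=1/7$ of $P$.

Run FedPR on the sample. The proof of Theorem IV.7 needs only that its parameters be bounded by a small power of $d$, and it does not use $S\le N'$. It therefore applies here and gives $O((\sqrt\kappa+N'\log\kappa/S)\log d)$ rounds. Repeated clients increase the upload by a factor at most $N'$, which A3 absorbs. ∎

## V. Implications for Federated Anomaly Detection

The results are theoretical, and we report no experiments. The first three consequences below assume A1–A3.

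**1) Number of participants.** When $\kappa\ge\sqrt N\log^2N$, contacting a fraction $N^{-1/4}$ of the devices per round is as fast as contacting all of them, up to a constant. Below that level, a slowdown of order $N^{3/4}/S$ is unavoidable. For general $\kappa$, the threshold is $S=\min\{\kappa^{3/2},N^{3/4}\}$, up to logarithmic factors.

**2) Local updates.** The rates stated in [1] decrease to zero as the number of local steps grows with the number of rounds fixed. Theorem IV.5 shows that no worst-case bound on the subspace error can behave this way. Local computation lets FedPR depend on $\delta/\gamma$ instead of $1/\gamma$, but no amount of it beats $\rho\log d$.

**3) Client selection.** FedPR's schedule does not depend on the data, while the lower bound allows any adaptive schedule. Choosing clients from their earlier replies therefore saves at most the logarithmic factors in Theorem IV.8, and at most a constant factor in the tight range.

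**4) Limitations.** Assumption A3 describes a high-dimensional regime. It does not cover the experiments of [1], which have 39 and 49 features and where sending a covariance matrix is inexpensive. FedPR sends more than one $d\times k$ basis per round. It also needs scheduled passes and an available reference client. The lower bound covers uniform client sampling, but we do not claim a matching upper bound when the coordinator has no control over participation.

## VI. Conclusion

For high-dimensional federated PCA with subquadratic uploads and $\kappa$ above a constant, the worst-case number of rounds is $\rho\log d$ up to logarithmic factors. The characterization is exact up to a constant when $\kappa\ge\sqrt N\log^2N$, and there it identifies $N^{3/4}$ as the critical number of participants. The lower bound rests on a cavity inequality that is indifferent to how clients compute or encode their replies. Closing the logarithmic gap for smaller $\kappa$, and treating moderate dimensions, remain open.
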